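# Depth Determines How Much Step Size Schedules Can Matter

Claude

*Autonomous unpublished manuscript*

## Abstract

Nar and Sastry (2018) showed that a deep linear network initialized at the identity learns a positive definite matrix with a constant step size close to the stability limit. We determine how far this can be improved by an arbitrary predetermined sequence of step sizes, stable or not. For a network of depth $L$ and problems of condition number $\kappa$ whose target commutes with the input covariance, every such sequence needs a number of iterations that is a positive power of $\kappa$. An explicit construction matches this lower bound for large depth, and the optimal exponent is $(2+o(1))\log\log L/\log L$. Hence step sizes alone take sufficiently deep networks below the $\sqrt\kappa$ barrier of least squares. If the depth is also optimized, the number of iterations is $\exp(\Theta(\sqrt{\log\kappa\log\log\kappa}))$. The lower bound does not extend to random step sizes, and this yields an exponential separation between deterministic and random schedules.

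## 1 Introduction

Let a matrix $R\in\mathbb R^{n\times n}$ be estimated by $P=W_L\cdots W_1$ from inputs with second moment matrix $\Sigma$. With step sizes $\delta_0,\delta_1,\dots$, gradient descent on the squared error $\frac12\operatorname{trace}\{(P-R)\Sigma(P-R)^\top\}$ is the time-varying system

$$W_i[k+1]=W_i[k]-\delta_k\left(W_{i+1}^\top\cdots W_L^\top(P-R)\Sigma\, W_1^\top\cdots W_{i-1}^\top\right)[k],\qquad W_i[0]=I. \tag{1}$$

For $\Sigma=I$ and a constant step size, Nar and Sastry (2018) proved that a global optimum can be stable only if $\delta\le 2/(L\|R\|^{2-2/L})$. They also proved that half of this value gives linear convergence when $R$ is positive definite and $\|R\|\ge1$. They left open what happens when the step size is allowed to change. Three examples introduce the issues.

**Example 1. Stable steps are slow:** Let $\kappa\ge4$, $\Sigma=\operatorname{diag}(1,4/\kappa)$ and $R=\operatorname{diag}(1,1/2)$. Stability of the first coordinate requires $\delta_k\le2/L$. Such a step lowers the second diagonal entry of $P$ by at most $4/\kappa$, so order $\kappa$ iterations are needed.

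**Example 2. With one layer, unstable steps gain a square root:** If $L=1$, then $P[K]-R=(I-R)\prod_{k<K}(I-\delta_k\Sigma)$. When the spectrum of $\Sigma$ lies in $[1/\kappa,1]$, the best step sizes come from a Chebyshev polynomial, and constant accuracy takes $\Theta(\sqrt\kappa)$ iterations (Young, 1953).

**Example 3. With more layers, the two sides of a solution differ:** Consider $w\mapsto w-\delta w^{L-1}(w^L-1)$. From $w=1/2$, a long step throws the state far above $1$. The gradient is steep there, and $O(L\log\delta)$ short steps bring the state back below $2$ (Lemma 4). From $w=2^{1/L}$, one particular step size sends the state to the equilibrium $0$, where it stays forever. That step size exceeds $1/2$, which is $L/4$ times the stability limit.

These examples suggest that:

1. fast convergence requires unstable steps,
2. depth makes some of the damage done by these steps cheap to repair,
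3. irreparable damage begins at about $L$ times the stability limit.

### 1.1 Our contributions

1. We prove a polynomial lower bound for every predetermined schedule at every depth $L\ge2$. No restriction is placed on the size or the order of the steps.
2. We construct a schedule whose exponent matches that of the lower bound up to $O(1/\log L)$. Both exponents equal $(2\log\log L-2\log\log\log L+O(1))/\log L$.
3. We show that the best choice of depth gives $\exp(\Theta(\sqrt{\log\kappa\log\log\kappa}))$ iterations.
4. We show that the lower bound needs determinism, and that the upper bound fails for general targets.

### 1.2 Related work

The reduction of (1) to scalar systems is due to Nar and Sastry (2018) and Bartlett et al. (2018). The latter bound the number of constant-size steps by a polynomial in the condition number, and Chou et al. (2020) refine the constant-step analysis. Shamir (2019) proves lower bounds for deep scalar networks with a constant step size. Arora et al. (2018) proposed that depth can accelerate gradient descent and illustrated this on $\ell_p$ losses with $p>2$.

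For smooth strongly convex functions, the silver schedule has exponent about $0.786$ (Altschuler & Parrilo, 2025). Lower bounds for predetermined schedules in convex optimization appear in Ma and Chen (2026) and in Jeong and Hong (2026), who show that the silver rate is sharp. Random step sizes reach exponent $1/2$ on separable convex functions (Altschuler & Parrilo, 2024). Two recent preprints use randomness to beat the silver exponent on general smooth convex functions (arXiv:2612.42935; arXiv:2612.48042).

Our proofs borrow three ideas. Averaging a logarithmic contraction factor over the curvature comes from potential theory; see Altschuler and Parrilo (2024) and Jeong and Hong (2026). Recursive interlacing of long and short steps appears in Agarwal et al. (2021) and, closest to our construction, in Kelner et al. (2022). Davis et al. (2024) use geometrically growing steps on functions with higher-order growth.

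Our results differ from these works in three ways:

1. The lower bounds for convex functions do not apply to (1). Neither does linearization at the solution, since our upper bound is below $\sqrt\kappa$ for large $L$.
2. Our schedule needs no gaps in the spectrum, and its length does not depend on the dimension.
3. On smooth strongly convex functions in high dimension, randomness can save only a polynomial factor. Here the saving is exponential.

## 2 A lower bound for every step size schedule

Throughout, $L\ge2$, $\kappa\ge4$ and $0<\varepsilon\le1$. The matrix norm is the spectral norm, $\log$ is the natural logarithm, and $C$ denotes an absolute constant.

Let $\mathcal P(L,\kappa)$ consist of the pairs $(\Sigma,R)$, of any dimension, that have a common orthonormal eigenbasis in which every pair of eigenvalues $(\sigma,\lambda)$ satisfies

$$0<\sigma\le1,\qquad 0<\lambda\le2,\qquad \sigma\lambda^{2-2/L}\ge1/\kappa .$$

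The curvature of the loss along such an eigenvector at the solution $W_i=R^{1/L}$ is $L\sigma\lambda^{2-2/L}$, so $\kappa$ plays the role of the condition number. The setting of Nar and Sastry is $\Sigma=I$.

A *schedule* is a fixed sequence of positive numbers $\delta_0,\dots,\delta_{K-1}$. Its *error* on a problem is $\|P[K]-R\|$. Let $K(L,\kappa)$ be the least length of a schedule whose error is at most $1/128$ on all of $\mathcal P(L,\kappa)$.

**Theorem 1.** *Suppose a schedule of length $K$ has error at most $1/128$ on every one-dimensional problem in $\mathcal P(L,\kappa)$ with $\lambda\ge1/2$. If $\alpha>0$ satisfies*

$$\alpha^2\left(64\min\{L,200K\}\right)^{\alpha}\le\tfrac1{20},$$

*then*

$$K\ge\frac{\alpha^2}{9}\,\kappa^{\alpha/(1+\alpha)} .$$

**Remark 1.** At every fixed depth, $K(L,\kappa)$ is therefore at least a positive power of $\kappa$. The proof follows a continuum of problems with the same curvature. Their normalized states fill an interval, and this interval must never reach the equilibrium $0$ of Example 3. Before each very long step, the schedule has to spend iterations shrinking it.

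## 3 A recursive schedule attains the lower bound for deep networks

**Theorem 2.** *Let $L\ge4$, and let $\beta>0$ satisfy $\beta^2(L/4)^\beta\ge20$. There is an explicit schedule of length at most*

$$C\,L^2\,(4\kappa)^{\beta}\log^5(\kappa/\varepsilon)$$

*whose error is at most $\varepsilon$ on every problem in $\mathcal P(L,\kappa)$.*

The conditions on $\alpha$ and $\beta$ differ only in their constants, which has two consequences.

**Corollary 1.** *As $L\to\infty$, the lower and upper limits of $\log K(L,\kappa)/\log\kappa$ as $\kappa\to\infty$ are both*

$$\frac{2\log\log L-2\log\log\log L+O(1)}{\log L}.$$

**Corollary 2.** *Let $Y=\sqrt{\log\kappa\,\log\log\kappa}$. As $\kappa\to\infty$,*

$$e^{(1-o(1))Y}\le\min_{L\ge2}K(L,\kappa)\le e^{(3+o(1))Y}.$$

**Remark 2.** The following heuristic explains why the two bounds meet. A step is tolerated by coordinates whose curvature is up to about $L$ times the stable value. A coordinate whose curvature is larger by another factor $2^r$ must first gain $r$ bits of accuracy. This takes order $r$ steps that are shorter by a factor $L2^r$. If a step of size $\delta$ costs $\delta^{a}$ iterations, including its preparation, the costs balance when $\sum_r r(L2^r)^{-a}$ is of order one. That is the condition that $a^2L^a$ be of order one.

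## 4 The role of determinism and of the common eigenbasis

Theorem 1 concerns a single schedule that must succeed on every problem. A random schedule can afford to fail on a small random set of problems.

**Theorem 3.** *Let $L$ be even, $n\ge1$ and $0<p<1$. There is a random schedule of length at most $CL^2\log^4(Ln\kappa/(\varepsilon p))$, drawn without knowledge of the problem, that has error at most $\varepsilon$ with probability at least $1-p$ on each $n$-dimensional problem in $\mathcal P(L,\kappa)$.*

Thus, already for $L=2$ and $n=1$, deterministic schedules need $\kappa^{\Omega(1)}$ iterations while $O(\log^4\kappa)$ random steps suffice.

Without a common eigenbasis, the classical Krylov subspace argument (Nemirovsky & Yudin, 1983) adapts to (1) and restores the $\sqrt\kappa$ barrier.

**Proposition 1.** *For every $K\ge1$ there are a matrix $\Sigma$ with spectrum in $[1/\kappa,1]$ and a target $R=I+uv^\top$, with $u,v$ orthonormal, such that for every depth and all step sizes,*

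$$\|P[K]-R\|\ge\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^K .$$

## 5 Discussion

For a constant step size, Lyapunov stability of the solution limits how large the step can be. For a schedule, the limit comes from the spurious equilibrium at the origin. Depth puts a factor of order $L$ between these two limits, and this factor sets the exponent.

The constructions describe what is possible in principle and are not practical methods. They assume exact arithmetic and exact identity initialization, and the loss becomes very large along the way. With our unoptimized constants, $\beta<1/2$ requires $L>25600$.

The exact exponent at a given small depth remains open. Also, Theorem 2 covers whitened inputs, but the proof of Theorem 1 varies the input variance. We do not know whether schedules designed only for $\Sigma=I$ can be faster.

# Appendix

## A Reduction to a scalar system

For a problem in $\mathcal P(L,\kappa)$, induction in (1) shows that all layers remain equal and diagonal in the common eigenbasis. Each diagonal entry follows $w\mapsto w-\delta\sigma w^{L-1}(w^L-\lambda)$ from $w[0]=1$. Set

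$$z=w/\lambda^{1/L},\qquad \mu=\sigma\lambda^{2-2/L}/8\in\left[\tfrac1{8\kappa},\tfrac12\right],\qquad \tau=8L\delta .$$

The error of this coordinate is $\lambda|z^L-1|$, and one step maps $z$ to

$$z'=z-\frac{\tau\mu}{L}z^{L-1}(z^L-1). \tag{2}$$

For $z>0$, define

$$m(z)=\mu z^{L-2}(z^L-1),\qquad h(z)=\frac\mu L z^{L-1}\sum_{i=0}^{L-1}z^i,\qquad c(z)=\mu\max\{1,z\}^{2L-2}.$$

Then

$$z'=z\left(1-\tau m(z)/L\right),\qquad z'-1=(1-\tau h(z))(z-1), \tag{3}$$

$$|m(z)|\le c(z),\qquad \mu\min\{1,z\}^{2L-2}\le h(z)\le c(z). \tag{4}$$

Initially $z=\lambda^{-1/L}\ge1/2$ and $c(z)=\max\{\mu,\sigma/8\}\le1$.

## B Proof of Theorem 1

Let $r_0=1/(32L)$ and $\mu_0=1/(8\kappa)$, and fix $\mu\in[\mu_0,1/16]$. Every $z\in I_0=[1-r_0,1+r_0]$ is the initial state of a problem covered by the theorem with this value of $\mu$. Indeed, take

$$\lambda=z^{-L}\in[1/2,2],\qquad \sigma=8\mu z^{2L-2}\le1 .$$

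Let $I_k$ be the image of $I_0$ after $k$ steps of (2). It is an interval containing the fixed point $1$. Clearly $K\ge1$. Put

$$\bar\tau=\sum_{k<K}\tau_k,\qquad M=\min\{L,\max\{2,4\log\bar\tau\}\},\qquad \theta_*=64M .$$

**Lemma 1.** *For all $k\le K$, we have $I_k\subset[1-M/L,\infty)$.*

*Proof.* The point $0$ is fixed and has error $\lambda\ge1/2$, so $0\notin I_k$. Hence $I_k\subset(0,\infty)$, which settles the case $M=L$.

Otherwise, suppose $1-A/L\in I_k$ with $A>\max\{2,4\log\bar\tau\}$. While $0<z\le1-A/(2L)$, we have $z^{L-1}\le e^{-A/4}$, so a step raises $z$ by at most $\tau e^{-A/4}/L$. These increments sum to less than $1/L<A/(2L)$. The trajectory therefore ends below $1-1/L$. Its error is at least $(1-1/e)/2$, a contradiction. ∎

Define

$$g(\theta)=\begin{cases}(1-\theta/8)\min\{1,|1-\theta|\}^2,&0<\theta<4,\\ \max\{1,\theta/\theta_*\},&\theta\ge4.\end{cases}$$

**Lemma 2.** *For every $\mu\in[\mu_0,1/16]$, we have $\prod_{k<K}g(\tau_k\mu)\le1/2$.*

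*Proof.* The function $\psi(z)=(z^{2L-1}-z^{L-1})/L$ satisfies $\psi(1)=0$ and $\psi'(1)=1$, and $|\psi''|\le4Le^{1/16}\le8L$ on $I_0$. So if $z=1+\xi\in I_0$ and $\theta=\tau\mu$, then

$$\left|z'-1-(1-\theta)\xi\right|\le\frac{\theta\xi^2}{8r_0}. \tag{5}$$

Let $r_{k+1}=g(\tau_k\mu)r_k$. We show by induction that $r_k\le r_0$ and $[1-r_k,1+r_k]\subset I_k$. Write $\theta=\tau_k\mu$.

If $\theta<4$, then $r_{k+1}\le r_k$. Let $\rho=\min\{1,|1-\theta|\}$ and apply (5) with $\xi=\pm\rho r_k$. The linear term has magnitude at least $\rho^2r_k$, and the remainder is at most $\theta\rho^2r_k/8$. Hence one image is at least $1+r_{k+1}$ and the other is at most $1-r_{k+1}$.

If $\theta\ge4$, apply (5) with $\xi=\pm r_k$. The images lie on opposite sides of $1$, at distance at least

$$(\theta-1-\theta/8)r_k\ge\theta r_k/2\ge r_{k+1}.$$

Lemma 1 gives $\theta r_k/2\le M/L$, that is, $\theta r_k/\theta_*\le r_0$. So $r_{k+1}\le r_0$.

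Finally, the state $1+r_K\in I_K$ has error at least $Lr_K/2$. Thus $r_K\le1/(64L)=r_0/2$. ∎

**Proof of Theorem 1.** Let $\varphi=\log g$ and $\tau_{\max}=\max_k\tau_k$. By Lemma 2,

$$\sum_{k<K}\varphi(\tau_k\mu)<0\qquad\text{for all }\mu\in[\mu_0,1/16]. \tag{6}$$

On $[4,\infty)$ the function $\varphi$ is nonnegative and nondecreasing. For $0\le a\le1/2$,

$$\int_0^4\frac{|\varphi(\theta)|}{\theta^{1+a}}d\theta\le2\int_0^1\frac{|\log(1-\theta)|}{\theta^{3/2}}d\theta+2\int_1^2|\log(\theta-1)|\,d\theta+\int_0^4\frac{d\theta}{4\theta^a}\le8\log2+2+\frac54<9. \tag{7}$$

*Step 1: $M\le200K$.* Integrate (6) against $d\mu/\mu$ over $[1/32,1/16]$. By (7), each term is at least $-9$. If $\tau_{\max}\ge32\theta_*$, the term of $\tau_{\max}$ is at least $\log2\cdot\log(\tau_{\max}/(32\theta_*))$. In either case,

$$\log\tau_{\max}\le\log(2048M)+13K,$$

and so $\log\bar\tau\le\log M+22K$. If $M>2$, it follows that

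$$M\le4\log M+88K\le M/2+5+88K .$$

Hence $M\le200K$. The hypothesis on $\alpha$ now gives $\alpha^2\theta_*^\alpha\le1/20$. In particular, $\alpha<1/4$.

*Step 2: some step is long.* For $\theta\le1$ we have $g(\theta)\ge1-3\theta$. If $\tau_k\mu_0<1/(6K)$ for all $k$, the product in Lemma 2 would exceed $1/2$. Therefore $\tau_{\max}\ge\kappa/K$.

*Step 3: a long step requires many short ones.* Define

$$\Phi(\tau)=\int_{\mu_0}^{1/16}\frac{\varphi(\tau\mu)}{\mu^{1+\alpha}}d\mu=\tau^\alpha\int_{\tau\mu_0}^{\tau/16}\frac{\varphi(\theta)}{\theta^{1+\alpha}}d\theta .$$

By (6), $\sum_k\Phi(\tau_k)<0$. Let $B=\theta_*e^{2/\alpha}$. Then

$$\int_{\theta_*}^B\frac{\varphi(\theta)}{\theta^{1+\alpha}}d\theta=\frac{1-3e^{-2}}{\alpha^2\theta_*^\alpha}\ge10,\qquad (16B)^\alpha\le2e^2\theta_*^\alpha\le\alpha^{-2}. \tag{8}$$

If $\kappa/K<16B$, then $(\kappa/K)^\alpha\le\alpha^{-2}$. Otherwise $\theta_*/\mu_0\ge\kappa\ge16B$, and (7) and (8) give three bounds:

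- If $\tau<16B$, then $\Phi(\tau)\ge-9\tau^\alpha\ge-9\alpha^{-2}$.
- If $16B\le\tau\le\theta_*/\mu_0$, the range of $\theta$ contains $[\theta_*,B]$, so $\Phi(\tau)\ge\tau^\alpha$.
- If $\tau>\theta_*/\mu_0$, monotonicity of $\varphi$ gives $\Phi(\tau)\ge\Phi(\theta_*/\mu_0)\ge\kappa^\alpha$.

By Step 2, $\Phi(\tau_{\max})\ge(\kappa/K)^\alpha$, and every other term is at least $-9\alpha^{-2}$.

In both cases $(\kappa/K)^\alpha\le9K\alpha^{-2}$. This means $K^{1+\alpha}\ge\alpha^2\kappa^\alpha/9$, which implies the theorem. ∎

## C Proof of Theorem 2

Call a step *short* at a state $z>0$ if $\tau c(z)\le1$.

**Lemma 3.** *After a short step, $z'$ lies between $z$ and $1$. In particular, $c$ and $m_+=\max\{m,0\}$ do not increase. Moreover,*

$$|z'-1|\le\left(1-\tau\mu\min\{1,z\}^{2L-2}\right)|z-1|,$$

$$m_+(z')\le(1-\tau\mu)\,m_+(z),\qquad c(z')\le c(z)\,e^{-\tau(c(z)-\mu)/2}.$$

*Proof.* The location of $z'$ and the first inequality follow from (3) and (4). The other two inequalities are trivial for $z\le1$, so let $z>1$. The ratio $m(z)/(z-1)$ is increasing, which gives the second inequality. For the third, (3) gives

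$$c(z')=c(z)(1-\tau m(z)/L)^{2L-2}\le c(z)e^{-\tau m(z)},$$

and $m=c-\mu z^{L-2}\ge c-\sqrt{\mu c}\ge(c-\mu)/2$. ∎

A step has *level* $j\in\mathbb Z$ if $\frac{15}{16}2^j\le\tau\le2^j$. The schedule of Theorem 2 always takes $\tau=2^j$; the range is needed only for Theorem 3.

Fix a coordinate, and define its level $\ell$ by $2^{-\ell-2}<\mu\le2^{-\ell-1}$. Then $0\le\ell\le J$, where $J=\lfloor\log_2(4\kappa)\rfloor$.

A *word* is a finite sequence of steps, executed from left to right. For $j\ge0$, let $E_j$ be one step of level $j$ followed by six steps of each of the levels $-2L(j+1),\dots,-1$, in increasing order. Its length is at most $13L(j+1)$.

Suppose we are given words $S_0,S_1,\dots$ such that $S_j$ contains a step of level $j$ and no step of higher level. Define

$$D_i(t)=S_0^6\,S_1^6\cdots S_{i-1}^6\,S_i^{\,t},$$

where powers denote repetition.

**Lemma 4.** *Start from a state with $z>0$ and $c(z)\le1$.*

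*(a) If the first step of $E_j$ leaves the state positive, the remaining steps are short, and $E_j$ ends with $c\le1$.*

*(b) If $i\le\ell$, all steps of $D_i(t)$ are short, and $D_i(t)$ ends with $c\le2^{-i}$.*

*(c) $D_\ell(3r)$ ends with $m\le2^{-\ell-r}$.*

*(d) If initially $z\ge1-1/(4L)$, then $D_\ell(6r)$ ends with $|z-1|\le2^{-r}$.*

*Proof.* Once $c\le2^{-j}$, all steps of level at most $j$ are short. If also $j<\ell$, then $\mu\le2^{-j-2}$. While $c>2^{-j-1}$, Lemma 3 shows that each step of level $j$ multiplies $c$ by at most $e^{-15/128}$. Since $e^{-90/128}<1/2$, six such steps bring $c$ down to $2^{-j-1}$ or less. Applying this to $j=0,\dots,i-1$ proves (b).

For (a), (3) and (4) give $|z'|\le2^{j+1}z$ after the first step, so $c(|z'|)\le2^{2L(j+1)}$. Now apply the same observation to the negative levels in $E_j$.

For (c) and (d), consider the moment when the copies of $S_\ell$ begin. There $m\le c\le2^{-\ell}<4\mu$, which also implies $|z-1|\le1$. Each step of level $\ell$ has $\tau\mu\ge15/64$. Three of them halve $m_+$, because $(49/64)^3<1/2$. In case (d) we have $\min\{1,z\}^{2L-2}\ge1/2$ throughout, so six of them halve $|z-1|$. ∎

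Now let $b=\lfloor\log_2L\rfloor-1$, so that $L/4<2^b\le L/2$. Define $S_j=E_j$ for $0\le j\le b$, and

$$S_j=D_{j-b}(0)\;D_{j-b-1}(3)\;D_{j-b-2}(6)\cdots D_0(3(j-b))\;E_j\qquad\text{for }j>b. \tag{9}$$

The part before $E_j$ uses only words $S_i$ with $i<j-b$, so the recursion is well founded. Call a state *tame* if $z\ge1/2$ and $c(z)\le1$.

**Lemma 5.** *Each $S_j$ maps tame states to tame states. Its length $T_j$ is at most $260L(j+1)2^{\beta j}$.*

*Proof.* We use induction on $j$. By the induction hypothesis, the state is tame before each factor in (9). We claim that $m\le2^{b-j}$ just before $E_j$.

- If $j\le b$, this follows from $m\le c\le1$.
- If $j>b$ and $\ell\ge j-b$, Lemma 4(b) gives $m\le c\le2^{b-j}$ after the first factor.
- If $\ell<j-b$, Lemma 4(b,c) gives $c\le2^{-\ell}$ and $m\le2^{b-j}$ after the factor $D_\ell(3(j-b-\ell))$.

In the last two cases, all later steps before $E_j$ are short, so the bound persists.

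The first step of $E_j$ therefore has $\tau m\le2^b\le L/2$. By (3), it gives $z'\ge z$ if $z\le1$, and $z'\ge z/2$ if $z>1$. In both cases $z'\ge1/2$, and Lemma 4(a) shows that the final state is tame.

For the length, note that $S_{j-b-r}$ occurs $3r$ times in $D_{j-b-r}(3r)$ and six times in each of the $r$ preceding factors. Hence

$$T_j\le13L(j+1)+9\sum_{r=1}^{j-b}r\,T_{j-b-r}.$$

Since $\sum_{r\ge1}re^{-sr}=1/(4\sinh^2(s/2))\le s^{-2}$,

$$9\sum_{r\ge1}r\,2^{-\beta(b+r)}\le\frac{9}{(\log2)^2\,\beta^2(L/4)^\beta}\le\frac{19}{20}.$$

The bound on $T_j$ follows by induction. ∎

A tame state near $1/2$ could still take a time exponential in $L$ to converge. One very long step removes this delay. For an integer $q\ge1$, set

$$G=J+3+2Lq,\qquad d=(J+1)G+\lceil\log_2(8L/\varepsilon)\rceil,\qquad t=6d. \tag{10}$$

Like Lemma 4, the next lemma holds for any words $S_j$ whose highest level is $j$.

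**Lemma 6.** *(a) Start with $z\ge2^{-q}$ and $c\le1$. Apply $D_\ell(t)$, then any steps of level at most $\ell$, then $E_G$. The resulting state has $z\ge1-1/(4L)$ and $c\le1$.*

*(b) Start with $z\ge1-1/(4L)$ and $c\le1$. Apply $D_\ell(t)$, then any word with at most $J$ steps of level $G$ and all other steps of level at most $\ell$. The final error is at most $\varepsilon$.*

*Proof.* (a) All steps before $E_G$ are short, so $z\ge2^{-q}$ and $c\le1$ when $E_G$ begins. If $z\le1$ at that moment, (4) gives

$$\tau h(z)\ge\tfrac{15}{16}\,2^{G-J-2-2Lq}\ge1,$$

and $z'\ge1$ by (3). If $z>1$, the state has been above $1$ all along, and Lemma 4(d) gives $z-1\le2^{-d}$. Since $|1-\tau h|\le2^G$, we get $|z'-1|\le2^{G-d}\le1/(8L)$. In both cases Lemma 4(a) completes the proof.

(b) After $D_\ell(t)$ we have $|z-1|\le2^{-d}$. As long as $|z-1|\le1/(8L)$, we have $c\le2\mu\le2^{-\ell}$. Steps of level at most $\ell$ are then short, and each step of level $G$ multiplies $|z-1|$ by at most $2^G$. By induction, $|z-1|\le2^{JG-d}\le\varepsilon/(8L)$ until the end. The final error is at most $2Le^{1/8}|z-1|\le\varepsilon$. ∎

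**Proof of Theorem 2.** Take $q=1$ and the words (9). For $i=J,J-1,\dots,0$, the schedule executes the phase

$$D_i(t)\,D_{i-1}(t)\cdots D_0(t)\;E_G\;D_i(t).$$

Consider a coordinate of level $\ell$. Its initial state is tame. In a phase $i\ge\ell$ that starts tame, Lemma 5 shows that the state is tame when $D_\ell(t)$ first begins. Lemma 6(a) then gives $z\ge1-1/(4L)$ and $c\le1$ after $E_G$, and by Lemma 5 the phase ends tame.

Lemma 6(b) applies to everything that follows $E_G$ in phase $\ell$. Hence every coordinate ends with error at most $\varepsilon$.

The schedule has $O(J^2)$ factors $D_i(t)$, each made of at most $t+6J=O(L\log^2(\kappa/\varepsilon))$ words $S_j$. By Lemma 5, each of these words has length $O(LJ(4\kappa)^\beta)$. The words $E_G$ add $O(L^2J^2)$ steps in total. This gives the stated length. ∎

## D Proof of Corollary 1 and Corollary 2

For fixed $s$ and large $X$, let

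$$a_s(X)=\frac{2\log\log X-2\log\log\log X+s}{\log X}.$$

As $X\to\infty$, we have $a_s\to0$ and $a_s^2X^{a_s}\to4e^s$. Note that $4e^{-5}<1/20$ and $4e^2>20$. So for large $X$, Theorem 1 applies with $\alpha=a_{-5}(X)$ whenever $\min\{L,200K\}\le X$. For large $L$, Theorem 2 applies with $\beta=a_2(L)$.

**Proof of Corollary 1.** Take $X=L$. The two limits lie between $\alpha/(1+\alpha)\ge\alpha-\alpha^2$ and $\beta$, and $\alpha^2=o(1/\log L)$. ∎

**Proof of Corollary 2.** If $\log X=(1+o(1))Y$, then $a_s(X)\log\kappa=(1+o(1))Y$. Theorem 2 with $L=\lceil e^Y\rceil$ therefore gives the upper bound.

For the lower bound, let $L$ be arbitrary. We may assume $K(L,\kappa)\le e^Y$. Theorem 1 with $X=200e^Y$ then gives $\log K(L,\kappa)\ge(1-o(1))Y$, uniformly in $L$. ∎

## E Proof of Theorem 3 and Proposition 1

**Proof of Theorem 3.** For even $L$, the map (2) is odd and the error is even in $z$. We may therefore replace $z$ by $|z|$ after every step.

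Take $S_j=E_j$ for all $j$ and the parameters (10). For $i=J,\dots,0$, execute the phase $D_i(t)\,E_G\,D_i(t)$. Each step of level $j$ has $\tau=2^jU$, with a fresh $U$ drawn uniformly from $[15/16,1]$.

Given the past, the multiplier $1-\tau m(z)/L$ in (3) equals $1-aU$ for a fixed real $a$. Its magnitude can be below $2^{-q}$ only if $a\ge1/2$, and then only for $U$ in an interval of length at most $4\cdot2^{-q}$. Hence, with probability at least $1-64nK2^{-q}$, all multipliers of all coordinates have magnitude at least $2^{-q}$.

On this event $z\ge2^{-q}$ at all times, because a state $z\le1$ does not decrease and a state $z>1$ is mapped to at least $2^{-q}$. By Lemma 4(a), $c\le1$ after every $E_j$. For a coordinate of level $\ell$, Lemma 6(a) applies to the beginning of phase $\ell$, and Lemma 6(b) applies to the rest of the schedule. So the error is at most $\varepsilon$.

Let $\Lambda=\log(Ln\kappa/(\varepsilon p))$ and $q=\lceil C_1\Lambda\rceil$ with $C_1\ge1$. The length is $K=O(LJ^2t)=O(C_1L^2\Lambda^4)$. For a sufficiently large absolute constant $C_1$, we have $64nK2^{-q}\le p$. ∎

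**Proof of Proposition 1.** Let $Q$ be the Chebyshev polynomial of degree $K$, shifted to $[1/\kappa,1]$. Let $s_0<\dots<s_K$ be its extremal points, where it alternates between $\pm1$, and let $\omega_i$ be the value at $0$ of the $i$-th Lagrange polynomial for these points. The $\omega_i$ alternate in sign, so

$$\sum_i|\omega_i|=|Q(0)|\le\left(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)^K .$$

Take $\Sigma=\operatorname{diag}(1,s_0,\dots,s_K)$, $u=(1,0,\dots,0)$ and $v=(0,v_0,\dots,v_K)$, with $v_i^2=|\omega_i|/|Q(0)|$. Let $V_k=\operatorname{span}\{u,\Sigma v,\dots,\Sigma^kv\}$.

Suppose the rows and columns of every $W_i[k]-I$ lie in $V_k$, which holds for $k=0$. Then the rows and columns of $(P[k]-R)\Sigma$ lie in $V_{k+1}$, and by (1) so do those of $W_i[k+1]-I$. Consequently $(P[K]-R)^\top u\in-v+V_K$.

The error is therefore at least $\|\pi(\Sigma)v\|$ for some polynomial $\pi$ of degree at most $K$ with $\pi(0)=1$. By the Cauchy–Schwarz inequality,

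$$\|\pi(\Sigma)v\|\ge\sum_iv_i^2|\pi(s_i)|\ge\frac{\left|\sum_i\omega_i\pi(s_i)\right|}{|Q(0)|}=\frac1{|Q(0)|}.\qquad∎$$

## References

- N. Agarwal, S. Goel, and C. Zhang. Acceleration via fractal learning rate schedules. *ICML*, 2021.
- J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.
- J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *Journal of the ACM*, 2025.
- S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.
- P. L. Bartlett, D. P. Helmbold, and P. M. Long. Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks. arXiv:1802.06093, 2018.
- H.-H. Chou, C. Gieshoff, J. Maly, and H. Rauhut. Gradient descent for deep matrix factorization: Dynamics and implicit bias towards low rank. arXiv:2011.13772, 2020.
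- D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.
- Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
- J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan. Big-step-little-step: Efficient gradient methods for objectives with multiple scales. *COLT*, 2022.
- J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
- K. Nar and S. S. Sastry. Step size matters in deep learning. arXiv:1805.08890, 2018.
- A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. *COLT*, 2019.
- D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 1953.
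- *Canopy gradient descent achieves a $T^{-27/20}$ rate with randomized step lengths.* arXiv:2612.48042.
- *On randomization in smooth convex optimization and beating the silver exponent.* arXiv:2612.42935.
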